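# Hidden Rewiring and Link Prediction: A Min–Max Theorem for Spectral Graph Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability bounds for spectral graph filters guarantee that a few well-spread edge edits have little effect. We ask the converse question: how many edges of a given graph can be rewired, with all degrees fixed, while the normalised Laplacian moves by at most $\varepsilon$ in operator norm? We show that the answer is the optimal training objective of a max-margin link predictor on that graph, with $\varepsilon$ as the regularisation parameter. The identity is asymptotically exact as the minimum degree grows, and a degree-adjusted version holds for every graph up to universal constants. The proof rests on a rounding theorem that preserves degrees exactly and loses no logarithmic factor. We then find the least error caused by editing a fraction $\theta$ of the edges in five families of $d$-regular graphs. Above a common floor $\sqrt{\theta/d}$, which expanders attain, it has order $\theta$ for hypercubes, $\theta/\log(1/\theta)$ for ring lattices, and $\theta^{3/2}$ and $\theta^2$ for geometric lattice graphs in two and three dimensions.

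## 1. Introduction

Spectral graph filters are basic components of graph signal processing and of graph neural networks. The graph on which they act is rarely known exactly, so it matters how their output responds to changes of topology. Kenlay, Thanou and Dong [1] bound this response through the change $E$ of the normalised Laplacian. They use the inequality $\|E\|_2\le\|E\|_1$ and estimate the right-hand side by the degrees and the number of edits at each node. Their experiments fix a budget of edits and compare ways of spending it. These include degree-preserving rewiring and a greedy strategy, called Robust, that keeps $\|E\|_1$ small.

The Robust strategy suggests a question that an upper bound cannot answer: what is the *least* effect that a given amount of rewiring can have? Equivalently, how many edits can be hidden below a given tolerance? The answer tells us how far a graph can be altered without disturbing a filter. It also limits an adversary who preserves degrees to avoid detection (compare [7]) and must pass a spectral check as well. Since $\|E\|_1$ ignores cancellation between deleted and added edges, it cannot supply the answer.

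We make three contributions.

1. We identify the number of edits that can be hidden with the regularised hinge loss of link prediction (Theorem 2).
2. We prove a rounding theorem that turns a fractional rewiring of any graph into a simple graph with exactly the same degrees (Theorem 1).
3. We derive matching upper and lower rates for five graph families that no degree statistic can distinguish (Theorem 3).

## 2. Related work

### 2.1 Stability of graph filters

Worst-case upper bounds appear in [1–4], and [6] studies the expected output change for random signals. Nguyen, He and Wai [5] come closest to our question. They show that extensive random rewiring of a planted partition graph with degrees of order $\log n$ gives $\|E\|_2=O(1/\sqrt{\log n})$. Our results apply to arbitrary graphs and are two-sided.

### 2.2 Margins and densification

Our link predictor is max-margin matrix factorisation [8] with a weighted trace norm [9] and node biases. Its convex dual is of a standard kind [8], related to the equivalence of margin and discrepancy [10]. Hardt, Srivastava and Tulsiani [11] use a similar duality to show that geometric embeddings obstruct the approximation of a graph by much denser weighted graphs. The new point here is that the dual value is essentially attained by an unweighted simple graph with the original degrees.

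### 2.3 Sparsification and spectral rounding

If degrees may change, almost all edges of any regular graph of large degree can be deleted with small error [13]. With degrees fixed, the answer depends on the graph. Degree-preserving sparsifiers such as those of [15] reweight edges. Rounding without reweighting or logarithmic loss goes back to [23] and was recently made algorithmic [16, 17], with simultaneous control of signed degrees in [17]. We need exact degrees, arbitrary degree sequences and control of the number of edits, and we know of no earlier result that gives these together.

Our proof borrows the resolvent barrier of [12] and the constrained walk and trace argument of [14, 15]. A variance term in the potential also appears in [16]. The last two stages adapt Beck–Fiala rounding [18] and the pairing of odd cycles in [19].

## 3. Preliminaries and problem formulation

Let $G$ be a simple graph with $n$ nodes, $m$ edges, degrees $d_u$ and minimum degree $\delta\ge1$. Its normalised Laplacian is $L=I-D^{-1/2}AD^{-1/2}$. For matrices, $\|\cdot\|_2$ is the operator norm, $\|\cdot\|_1$ the largest absolute row sum and $\|\cdot\|_*$ the trace norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

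A *rewiring* of $G$ is a simple graph $G_p$ on the same nodes with the same degrees. Every sequence of the rewiring operations of [1] produces one.

Let $\mathcal P$ be the set of unordered pairs of distinct nodes. Put $w_{uv}=(d_ud_v)^{-1/2}$, and let $s_{uv}=1$ on edges and $s_{uv}=-1$ on non-edges. For $x\in\mathbb R^{\mathcal P}$ define
$$
E(x)_{uv}=s_{uv}w_{uv}x_{uv},\qquad E(x)_{uu}=0,\qquad \ell_u(x)=\sum_v w_{uv}^2x_{uv}.
$$
We call $\ell_u(x)$ the *load* at $u$. We call $x$ *balanced* if $\sum_v s_{uv}x_{uv}=0$ for all $u$. A *fractional rewiring* is a balanced $x\in[0,1]^{\mathcal P}$, and its size is $|x|=\sum_e x_e$.

Marking the edited pairs identifies rewirings with balanced vectors $z\in\{0,1\}^{\mathcal P}$. Then $|z|\le 2m$ counts deletions and additions, and $E(z)=L_p-L$ is the error matrix of [1].

**Definition 1.** The *rewiring capacity* of $G$ at tolerance $\varepsilon>0$ is
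$$
B(\varepsilon)=\max\{|z| : z\text{ is a rewiring and }\|E(z)\|_2\le\varepsilon\}.
$$

We characterise $B$ for general graphs in Section 5 and evaluate it on concrete models in Section 6.

## 4. Filter distance and the one norm

For the low-pass filter studied in [1], hiding a perturbation from the filter is equivalent to making its error norm small.

**Proposition 1.** *For $g(\lambda)=(1+\alpha\lambda)^{-1}$ with $\alpha>0$, and $E=L_p-L$,*
$$
\frac{\alpha}{(1+2\alpha)^2}\|E\|_2\le\|g(L)-g(L_p)\|_2\le\alpha\|E\|_2 .
$$

The upper bound is from [1]. Our constant-factor results therefore also hold for this filter distance, with constants depending on $\alpha$. The one norm behaves differently, since it never falls below the fraction of edits.

**Proposition 2.** *Every rewiring satisfies $\|E(z)\|_1\ge|z|/m$.*

Both statements are proved in Appendix A.1.

## 5. An interpretable formula for the rewiring capacity

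### 5.1 Bounding the capacity by link prediction

A *link predictor* consists of a symmetric matrix $X$ and a vector of biases $b$. It gives the pair $uv$ the score $f_{uv}=X_{uv}+b_u+b_v$. Its hinge loss and complexity are
$$
\operatorname{loss}(X,b)=\sum_{e\in\mathcal P}(1-s_ef_e)_+,\qquad \|X\|_D=\tfrac12\|D^{1/2}XD^{1/2}\|_* .
$$
By the factorisation formula for the trace norm, $\|X\|_D/m$ is the least degree-weighted mean of $(\|p_u\|^2+\|q_u\|^2)/2$ over node embeddings with $X_{uv}=\langle p_u,q_v\rangle$. The optimal training objective is
$$
H(\varepsilon)=\inf_{X,b}\ \big\{\operatorname{loss}(X,b)+\varepsilon\|X\|_D\big\}.
$$

Low degrees call for an adjusted objective. It scores only the pairs in $\mathcal P_\varepsilon=\{e:w_e\le\varepsilon\}$, and it lets each node pay for a smaller margin:
$$
H^*(\varepsilon)=\inf_{X,\,b,\ \mu\ge0}\ \Big\{\sum_{uv\in\mathcal P_\varepsilon}\Big(1-\frac{\mu_u+\mu_v}{d_ud_v}-s_{uv}f_{uv}\Big)_+ +\varepsilon\|X\|_D+\varepsilon^2\sum_u\mu_u\Big\}.
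$$

**Lemma 1.** *$H(\varepsilon)$ is the largest size of a fractional rewiring $x$ with $\|E(x)\|_2\le\varepsilon$. Similarly, $H^*(\varepsilon)$ is the largest size of such an $x$ that is also supported on $\mathcal P_\varepsilon$ and has all loads at most $\varepsilon^2$. Moreover, $B(\varepsilon)\le H^*(\varepsilon)\le H(\varepsilon)$.*

The proof is in Appendix A.2. In particular, every rewiring and every predictor satisfy
$$
|z|\le \operatorname{loss}(X,b)+\|E(z)\|_2\,\|X\|_D. \tag{1}
$$

### 5.2 Rounding fractional rewirings

To reverse Lemma 1 we must turn a fractional rewiring into a graph. Independent sampling would change the degrees and incur an error that grows with $n$. The next result avoids both problems.

**Theorem 1.** *Let $x$ be a fractional rewiring and let $\sigma>0$. Suppose that $\ell_u(x)\le\sigma^2$ for all $u$, and that $w_e\le\sigma$ whenever $x_e>0$. Then there is a rewiring $z$ with*
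$$
\|E(z)-E(x)\|_2\le34\sigma,\qquad |z|\ge\max\Big\{\tfrac25|x|,\ |x|-\tfrac n2\Big\}.
$$
*It can be found deterministically with polynomially many real arithmetic operations, square roots included.*

The proof is in Appendix A.3.

### 5.3 The min–max theorem

Lemma 1 and Theorem 1 together give our main result.

**Theorem 2.** *For every graph without isolated nodes and every $\varepsilon>0$,*
$$
\Big(1-\frac{49}{\varepsilon\sqrt\delta}\Big)H(\varepsilon)-\frac n2\ \le\ B(\varepsilon)\ \le\ H(\varepsilon), \tag{2}
$$
$$
B(\varepsilon)\ \le\ H^*(\varepsilon)\ \le\ \tfrac52\,B(35\varepsilon). \tag{3}
$$

Since $H\le2m$ and $n/2\le m/\delta$, Eq. (2) gives $B(\varepsilon)=H(\varepsilon)-o(m)$ for fixed $\varepsilon$ as $\delta\to\infty$. No relation between $\delta$ and $n$ is required. Eq. (3) covers all graphs and all tolerances. Both $H$ and $H^*$ are values of semidefinite programs.

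Call a sequence of graphs *rigid* if every sequence of rewirings with $\|E\|_2\to0$ makes $o(m)$ edits.

**Corollary 1.** *A sequence with $\delta\to\infty$ is rigid if and only if, for every $\eta>0$, there is an $M$ such that all but finitely many of its graphs have a link predictor with loss at most $\eta m$ and $\|X\|_D\le Mm$.*

Both results are proved in Appendix A.4.

### 5.4 Interpretation of the formula

Suppose that short node embeddings separate edges from non-edges. A rewiring then replaces pairs of high score by pairs of low score. These changes add up when tested against $X$, which forces $\|E\|_2$ to be large. Theorem 2 says that at high degree this is the *only* obstruction to hiding edits. At low degree there are two further obstructions: no entry of $E$, and no Euclidean row norm of $E$, can exceed $\|E\|_2$. Up to constants there are no others.

## 6. Graph models

### 6.1 Setup

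As in [1], we now fix a budget proportional to the number of edges. For a $d$-regular graph, let $\operatorname{err}(\theta)$ be the least error norm of a rewiring with at least $\theta m$ edits. We consider the following graphs.

- *Expanders:* $n\ge2d+1$, and all adjacency eigenvalues but the largest have modulus at most $3\sqrt d$. For fixed $d\ge3$, random regular graphs qualify with probability tending to one [20].
- *Lattice graphs* in dimension $k\in\{1,2,3\}$: the nodes are $\mathbb Z_N^k$, and distinct nodes are adjacent when their Euclidean distance on the torus is at most $R$, where $N>4R$. For $k=1$ this is the ring lattice underlying the Watts–Strogatz model. For $k=2,3$ it is a regular analogue of a nearest-neighbour graph.
- *Hypercubes* $\{0,1\}^d$.

### 6.2 How small can the error norm be?

**Theorem 3.** *There is an absolute constant $\theta_0>0$ such that, for $1/d\le\theta\le\theta_0$, the following rates hold up to absolute constant factors.*

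| Graph | $\operatorname{err}(\theta)$ |
|---|---|
| Hypercube | $\theta$ |
| Lattice graph, $k=1$ | $\theta/\log(1/\theta)+\sqrt{\theta/d}$ |
| Lattice graph, $k=2$ | $\theta^{3/2}+\sqrt{\theta/d}$ |
| Lattice graph, $k=3$ | $\theta^{2}+\sqrt{\theta/d}$ |
| Expander | $\sqrt{\theta/d}$ |

The proof is in Appendix A.5. By Proposition 2, a bound that passes through $\|E\|_1$ is at least $\theta$ in every row. This is the optimal order only for the hypercube.

### 6.3 How tight is the min–max theorem?

Eq. (2) is informative when $\varepsilon\gg\delta^{-1/2}$, and this threshold cannot be lowered. On an expander with $\varepsilon=t/\sqrt d$ and $t\le1$, the estimates in Appendix A.5 give $B(\varepsilon)\le t^2m$ but $H(\varepsilon)\ge2tm/7$.

Some change of tolerance in Eq. (3) is also necessary. In a $d$-regular graph every nontrivial rewiring has a row of Euclidean norm at least $\sqrt2/d$, so $B(1/d)=0$. Small multiples of any nonzero fractional rewiring show that $H^*(1/d)>0$.

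## 7. Discussion

The amount of rewiring that a low-pass filter can miss is governed by how hard the edges of the graph are to predict. This property varies widely even among regular graphs of the same degree.

Our constants are not optimised, and they are too large to be informative on small sparse graphs such as those simulated in [1]. The certificate (1) and the bound $B\le H^*$ involve no such constants. We have not run experiments or analysed the bit complexity of the rounding. Finally, a filter that discards part of the spectrum may miss many more edits than the Laplacian does, and its capacity remains to be determined.

## References

[1] H. Kenlay, D. Thanou, X. Dong. Interpretable stability bounds for spectral graph filters. ICML, 2021. arXiv:2102.09587.

[2] H. Kenlay, D. Thanou, X. Dong. On the stability of graph convolutional neural networks under edge rewiring. ICASSP, 2021.

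[3] R. Levie, E. Isufi, G. Kutyniok. On the transferability of spectral graph filters. SampTA, 2019.

[4] F. Gama, J. Bruna, A. Ribeiro. Stability properties of graph neural networks. IEEE Trans. Signal Process., 2020.

[5] H.-S. Nguyen, Y. He, H.-T. Wai. On the stability of low pass graph filter with a large number of edge rewires. arXiv:2110.07234.

[6] N. Zhang, H. Kenlay, L. Zhang, M. Cucuringu, X. Dong. On the stability of graph convolutional neural networks: a probabilistic perspective. arXiv:2506.01213.

[7] D. Zügner, A. Akbarnejad, S. Günnemann. Adversarial attacks on neural networks for graph data. KDD, 2018.

[8] N. Srebro, J. Rennie, T. Jaakkola. Maximum-margin matrix factorization. NIPS, 2004.

[9] R. Salakhutdinov, N. Srebro. Collaborative filtering in a non-uniform world: learning with the weighted trace norm. NIPS, 2010.

[10] N. Linial, A. Shraibman. Learning complexity vs communication complexity. Combin. Probab. Comput., 2009.

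[11] M. Hardt, N. Srivastava, M. Tulsiani. Graph densification. ITCS, 2012.

[12] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.

[13] N. Bansal, O. Svensson, L. Trevisan. New notions and constructions of sparsification for graphs and hypergraphs. arXiv:1905.01495.

[14] L. Pesenti, A. Vladu. Discrepancy minimization via regularization. SODA, 2023.

[15] L. C. Lau, R. Wang, H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.

[16] E. Ezeunala, H. Jiang. Kadison–Singer in deterministic polynomial time. arXiv:2609.17266.

[17] A. Jadbabaie, A. Saberi, S. Sra. Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time. arXiv:2609.23855.

[18] J. Beck, T. Fiala. "Integer-making" theorems. Discrete Appl. Math., 1981.

[19] D. Fulkerson, A. Hoffman, M. McAndrew. Some properties of graphs with multiple edges. Canad. J. Math., 1965.

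[20] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. Mem. Amer. Math. Soc., 2008.

[21] M. Sion. On general minimax theorems. Pacific J. Math., 1958.

[22] E. M. Stein. *Harmonic Analysis.* Princeton University Press, 1993.

[23] A. Marcus, D. Spielman, N. Srivastava. Interlacing families II. Ann. of Math., 2015.

## Appendix A. Proofs

### A.1 Propositions 1 and 2

We have $g(L)-g(L_p)=\alpha\,g(L)Eg(L_p)$. The matrices $g(L)$ and $g(L_p)$ have norm at most $1$, and their inverses have norm at most $1+2\alpha$. This proves Proposition 1.

Let $\bar E$ be the entrywise absolute value of $E(z)$, and let $\nu_u=\sqrt{d_u}$. Then
$$
\|E(z)\|_1\ge\|\bar E\|_2\ge\frac{\nu^T\bar E\nu}{\nu^T\nu}=\frac{2|z|}{2m},
$$
which is Proposition 2. ∎

### A.2 Lemma 1

Put $Y=D^{1/2}XD^{1/2}$ and consider
$$
\sum_e x_e(1-s_ef_e)+\varepsilon\|X\|_D
=|x|-\sum_ub_u\sum_vs_{uv}x_{uv}+\tfrac12\big(\varepsilon\|Y\|_*-\operatorname{tr}(E(x)Y)\big).
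$$
This function is continuous, affine in $x$ on the compact cube $[0,1]^{\mathcal P}$, and convex in $(X,b)$. By the minimax theorem [21], the maximum over $x$ and the infimum over $(X,b)$ commute.

Maximising the left side over $x$ gives the objective defining $H$. The operator and trace norms are dual, so the infimum of the right side is $|x|$ if $x$ is balanced with $\|E(x)\|_2\le\varepsilon$, and $-\infty$ otherwise. This proves the first claim. For the second, restrict $x$ to $\mathcal P_\varepsilon$, add the term $\sum_u\mu_u(\varepsilon^2-\ell_u(x))$, and argue in the same way.

Finally, let $z$ be a rewiring with $\|E(z)\|_2\le\varepsilon$. Each entry of $E(z)$ has modulus at most $\varepsilon$, so $z$ is supported on $\mathcal P_\varepsilon$. The squared Euclidean norm of row $u$ is $\ell_u(z)$, so $\ell_u(z)\le\varepsilon^2$. Hence $B\le H^*\le H$. ∎

### A.3 Theorem 1

Divide all weights $w_e$ by $\sigma$. The loads of $x$ are now at most $1$, and $w_e\le1$ on its support. A pair is *fractional* if its current value lies in $(0,1)$. The first two stages change only fractional pairs.

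#### Stage 1: making the fractional pairs sparse

We construct a fractional rewiring $y$ with the same size and loads as $x$, such that $\|E(y-x)\|_2\le10$ and the fractional pairs of $y$ can be oriented with all out-degrees at most $20$.

For $h\in\mathbb R^{\mathcal P}$ let $V(h)$ be the diagonal matrix with entries $\sum_vw_{uv}^2h_{uv}^2$. Let $p=\lceil\log_2 4n\rceil$. For a node set $U$ define
$$
Q^\pm(y)=2I+4V(y-x)\pm E(y-x),\qquad Z^\pm=(Q^\pm)^{-1},\qquad \Phi=\sum_\pm\sum_{u\in U}(Z^\pm_{uu})^p .
$$
Start with $y=x$ and with all nodes in $U$, so that $\Phi\le1/2$. We maintain $Q^\pm\succ0$ and $\Phi\le1$. In particular, $Z^\pm_{uu}\le1$ for $u\in U$.

Let $\mathcal F$ be the set of fractional pairs with both ends in $U$. If some $u\in U$ meets at most $20$ of them, orient these away from $u$ and remove $u$ from $U$. This decreases $\Phi$. Otherwise, if $U$ is nonempty, then $|U|\ge22$ and $|\mathcal F|\ge21|U|/2$, and we take the following step.

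*Choice of direction.* Let $\mathcal S$ be the space of vectors $h$ supported on $\mathcal F$ such that $\sum_eh_e=0$ and, for every $u\in U$,
$$
\sum_vs_{uv}h_{uv}=0,\qquad \ell_u(h)=0,\qquad \sum_vw_{uv}^2(y_{uv}-x_{uv})h_{uv}=0,\qquad (Z^\pm E(h)Z^\pm)_{uu}=0 .
$$
These are $5|U|+1\le|\mathcal F|/2$ linear conditions, so $\dim\mathcal S\ge|\mathcal F|/2$. For $h\in\mathcal S$ the third displayed condition gives
$$
Q^\pm(y+th)=Q^\pm(y)+\Gamma^\pm(t),\qquad \Gamma^\pm(t)=\pm tE(h)+4t^2V(h).
$$
By the last condition, no $Z^\pm_{uu}$ with $u\in U$ has a term linear in $t$.

Let $\Lambda^\pm$ be diagonal, with entries $p(Z^\pm_{uu})^{p-1}$ on $U$ and zero elsewhere. Put $W^\pm=Z^\pm\Lambda^\pm Z^\pm\succeq0$. Expanding the inverse gives
$$
\Phi(y+th)=\Phi(y)+t^2\big(q(h)-4q_0(h)\big)+O(t^3),
$$
where
$$
q(h)=\sum_\pm\operatorname{tr}\big(W^\pm E(h)Z^\pm E(h)\big),\qquad q_0(h)=\sum_\pm\operatorname{tr}\big(W^\pm V(h)\big).
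$$
On $\mathbb R^{\mathcal F}$ the form $q$ is positive semidefinite. The form $q_0$ is diagonal, and it is positive definite because $W^\pm_{uu}>0$ on $U$. For the coordinate vector $\mathbf 1_e$ of $e=uv\in\mathcal F$,
$$
\begin{aligned}
q(\mathbf 1_e)&=w_e^2\sum_\pm\big(W^\pm_{uu}Z^\pm_{vv}+W^\pm_{vv}Z^\pm_{uu}+2W^\pm_{uv}Z^\pm_{uv}\big)\\
&\le2w_e^2\sum_\pm\big(W^\pm_{uu}Z^\pm_{vv}+W^\pm_{vv}Z^\pm_{uu}\big)\le2q_0(\mathbf 1_e).
\end{aligned}
$$
The first inequality uses $W^\pm,Z^\pm\succeq0$, and the second uses $Z^\pm_{uu},Z^\pm_{vv}\le1$.

Thus the trace of $q$ relative to $q_0$ is at most $2|\mathcal F|$. A $q_0$-orthonormal basis of $\mathcal S$ has at least $|\mathcal F|/2$ members, so one of them satisfies $q(h)\le4q_0(h)$. Rescale it so that $\|h\|_2=1$ and $\langle h,y\rangle\ge0$.

*Choice of step length.* The matrix $\Gamma^\pm(t)$ is supported on $U\times U$ and has norm at most $6|t|$ for complex $|t|\le1$. Let $Z_U$ be the $U\times U$ block of $Z^\pm$, so that $\|Z_U\|_2\le\operatorname{tr}Z_U\le n$. The Schur complement of $Q^\pm$ on $U$ is $Z_U^{-1}$. The step replaces it by $Z_U^{-1}+\Gamma^\pm(t)$ and leaves the block outside $U$ unchanged.

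Put $\rho=1/(12pn^2)$. For $|t|\le\rho$ we have $\|Z_U\|_2\|\Gamma^\pm(t)\|_2\le1/2$. Positive definiteness is therefore preserved for real $t$ in this range. For complex $t$, the Neumann series gives
$$
\big\|(Z_U^{-1}+\Gamma^\pm(t))^{-1}-Z_U\big\|_2\le12n^2\rho=1/p .
$$
Hence $\Phi(y+th)$ is analytic on this disc, with modulus at most $2n(1+1/p)^p\le6n$. Its linear coefficient vanishes and its quadratic coefficient is nonpositive. Cauchy's estimates now yield
$$
\Phi(y+th)\le\Phi(y)+12n(t/\rho)^3\qquad(0\le t\le\rho/2).
$$
Put $\tau=\rho^3/(12n^3)$, and move by the largest $t\le\tau$ that keeps $y+th$ in the cube.

*Termination.* Each step increases $\|y\|_2^2$ by at least $t^2$, so $\sum t^2\le n^2/2$ over all steps. The total increase of $\Phi$ is at most $12n\tau\rho^{-3}n^2/2=1/2$, which maintains the invariant. Each step has length $\tau$ or makes a coordinate integral. So $U$ becomes empty after polynomially many steps.

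Balance, size and loads have been preserved. Every remaining fractional pair was oriented when its first end left $U$. Since $(y_e-x_e)^2\le y_e+x_e$, we have $V(y-x)\preceq2I$. Then $Q^\pm\succ0$ gives $\|E(y-x)\|_2\le10$.

#### Stage 2: reducing to odd cycles

Consider directions $h$ supported on the fractional pairs that preserve balance everywhere, and that preserve the load at each node meeting at least five fractional pairs. While a nonzero such $h$ exists, choose its sign so that $\sum_eh_e\ge0$, and move until another coordinate becomes integral. Call the final vector $y'$. Then $|y'|\ge|x|$.

By balance, no node meets exactly one fractional pair. A node meeting $j\ge2$ of them imposes at most $j/2$ conditions, with equality only if $j=2$. The sum of $j/2$ over these nodes is the number of variables. At termination there are at least as many conditions as variables, so $j=2$ at every such node. The fractional pairs of $y'$ thus form node-disjoint cycles.

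Write $P_e=A_e-s_ey'_e\in[0,1]$. Balance says that $\sum_vP_{uv}=d_u$. On an even cycle we could change $P$ alternately up and down, so all the cycles are odd. Consecutive values of $P$ on a cycle sum to $1$, and hence $P_e=y'_e=1/2$ on every cycle. Since $\sum_eP_e=m$ is an integer, the number of cycles is even.

The load at a node stays fixed until at most four fractional pairs remain there. Those pairs contribute at most $4$ to $\sum_vw_{uv}^2(y'_{uv}-y_{uv})^2$. The others contribute at most $2$, because $(y'_e-y_e)^2\le y'_e+y_e$. So each row and column of $E(y'-y)$ has squared Euclidean norm at most $6$.

The orientation from Stage 1 splits $E(y'-y)$ as $M+M^T$, where $M$ has at most $20$ nonzero entries in each row. By the Cauchy–Schwarz inequality,
$$
\|M\xi\|_2^2\le20\sum_{u,v}M_{uv}^2\xi_v^2\le120\|\xi\|_2^2 .
$$
Therefore $\|E(y'-y)\|_2\le2\sqrt{120}<22$.

#### Stage 3: removing the odd cycles

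Call a node *heavy* if $d_u\ge1/\sigma$. Every pair on a cycle lies in the support of $x$, so it has a heavy end. Any two heavy nodes form a pair of rescaled weight at most $1$.

Group the cycles in twos. For a group $C,C'$, choose heavy nodes $u\in C$ and $v\in C'$. The value $P_{uv}$ is $0$ or $1$. Flip it, which changes it by some $\eta\in\{\pm1\}$. Then add $-\eta/2,+\eta/2,\dots,-\eta/2$ to $P$ around $C$, starting and ending at $u$, and do the same around $C'$ from $v$. Both cycles become integral and all degrees are restored.

Doing this for every group gives a rewiring $z$. The absolute row sums of $E(z-y')$ are at most $2$, so
$$
\|E(z-x)\|_2\le10+22+2=34 .
$$

It remains to choose $u$ and $v$ so that enough edits survive. Take a heavy node $u_1\in C$, and a heavy end $u_2$ of the pair opposite $u_1$ on $C$. Choose $v_1,v_2\in C'$ likewise, and compare the outcomes for $(u_1,v_1)$ and $(u_2,v_2)$.

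The $i$th sign pattern on $C$ alternates at every node except $u_i$. The two patterns therefore disagree on one of the arcs between $u_1$ and $u_2$, which has at least $(|C|-1)/2$ pairs. The same holds on $C'$. The outcomes also differ on $u_1v_1$ and on $u_2v_2$.

Put $c=(|C|+|C'|)/2\ge3$ and $T=C\cup C'\cup\{u_1v_1,u_2v_2\}$. Neither outcome changes a pair outside $T$, and they differ on at least $c+1$ pairs of $T$. So one of them has at least $(c+1)/2$ edits in $T$, and we choose that one. The mass of $y'$ on $T$ is at most $c+2$. We thus keep at least $2/5$ of this mass, and we lose at most $(c+3)/2\le c$.

The sets $T$ of different groups are disjoint, and the numbers $c$ sum to at most $n/2$. Both bounds on $|z|$ follow. Undoing the rescaling completes the proof. ∎

### A.4 Theorem 2 and Corollary 1

The upper bounds on $B(\varepsilon)$ are in Lemma 1. For the rest of Eq. (3), apply Theorem 1 with $\sigma=\varepsilon$ to a fractional rewiring that attains $H^*(\varepsilon)$.

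For Eq. (2) we may assume that $t=1-49/(\varepsilon\sqrt\delta)$ is positive. Every fractional rewiring has $\sum_vx_{uv}\le2d_u$, and hence loads at most $2/\delta$. Also $w_e\le1/\delta$. So Theorem 1 always applies with $\sigma=\sqrt{2/\delta}$. Apply it to $tx$, where $x$ attains $H(\varepsilon)$. The resulting rewiring has at least $tH(\varepsilon)-n/2$ edits, and its error norm is at most $t\varepsilon+34\sqrt{2/\delta}\le\varepsilon$.

For the corollary, suppose first that the predictors exist. Then Eq. (1) gives $|z|/m\le\eta+M\|E\|_2$, and rigidity follows. Conversely, suppose the sequence is rigid and fix $\eta>0$. There is an $\varepsilon>0$ such that $B(\varepsilon)\le\eta m/2$ for all but finitely many graphs, since otherwise a diagonal choice of rewirings would contradict rigidity. By Eq. (2), $H(\varepsilon)<\eta m$ for all but finitely many graphs. This provides the predictors, with $M=\eta/\varepsilon$. ∎

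### A.5 Theorem 3

#### Three general estimates

For a $d$-regular graph, $m=nd/2$ and $\|X\|_D=m\|X\|_*/n$. The mean squared Euclidean norm of the rows of $E(z)$ is $|z|/(md)$, so
$$
\operatorname{err}(\theta)\ge\sqrt{\theta/d}. \tag{4}
$$
By Eq. (1), a predictor with loss at most $\theta m/2$ gives
$$
\operatorname{err}(\theta)\ge\frac{\theta n}{2\|X\|_*}. \tag{5}
$$
Next, let $x$ be a fractional rewiring that removes the same mass $r=\sum_{v\sim u}x_{uv}\ge\theta d$ at every node, and put $F=dE(x)$. Then
$$
\operatorname{err}(\theta)\le\frac{\theta\|F\|_2}{r}+49\sqrt{\theta/d}. \tag{6}
$$
To see this, note that $(\theta d/r)x$ has size $2\theta m$ and loads $2\theta/d$. Since $\theta\ge1/d$, Theorem 1 applies with $\sigma=\sqrt{2\theta/d}$. It leaves at least $2\theta m-n/2\ge\theta m$ edits.

#### Expanders and hypercubes

Take $x=1$ on edges and $x=\beta=d/(n-1-d)\le1$ on non-edges, so that $r=d$. The matrix $F$ annihilates constant vectors and equals $(1+\beta)A+\beta I$ on their orthogonal complement. For an expander, $\|F\|_2\le7\sqrt d$, and Eqs. (4) and (6) give the claim.

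For the hypercube, $\|F\|_2\le2d$ and $\sqrt{\theta/d}\le\theta$, so Eq. (6) gives $\operatorname{err}(\theta)\lesssim\theta$. For the lower bound take $X_{uv}=8\cdot2^{-\operatorname{dist}(u,v)}$ and $b_u=-3/2$. This predictor has zero loss. The matrix $X/8$ is a tensor power of a positive definite $2\times2$ matrix, so $\|X\|_*=\operatorname{tr}X=8n$. Now apply Eq. (5).

#### Lattice graphs

Here $d\asymp R^k$. Since $d\ge1/\theta_0$, we may assume that $R$ is large. Put
$$
\kappa_1(t)=\log(1/t),\qquad\kappa_2(t)=t^{-1/2},\qquad\kappa_3(t)=t^{-1}.
$$
We must show that $\operatorname{err}(\theta)\asymp\theta/\kappa_k(\theta)+\sqrt{\theta/d}$. The functions $\kappa_k$ are the classical growth rates of Lebesgue constants for spherical Fourier sums, and the Fourier estimates below are of the same standard kind.

We use two facts. First, a shell of radius comparable to $R$ and width $a$ contains $O(R^{k-1}a)$ lattice points if $1\le a\le R$. It contains $\asymp R^{k-1}a$ of them once $a$ exceeds an absolute constant. Both statements follow by comparison with unit cubes.

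Second, let $\phi$ be smooth, even and supported in $\{|\zeta|<N/2\}\subset\mathbb R^k$. Form the matrix $(\phi(u-v))_{u,v}$ using shortest representatives. By Poisson summation its eigenvalues are
$$
\sum_{l\in\mathbb Z^k}\hat\phi(\xi+l),\qquad \xi\in N^{-1}\{0,\dots,N-1\}^k. \tag{7}
$$

*Lower bound.* Let $1\le a\le R/8$. Fix a smooth radial probability density $\varphi$ supported in the ball of radius $1/2$. Let $\chi$ be the convolution of $a^{-k}\varphi(\cdot/a)$ with the indicator of the ball of radius $R-a/2$. Then $0\le\chi\le1$, with $\chi=1$ for $|\zeta|\le R-a$ and $\chi=0$ for $|\zeta|\ge R$.

The predictor $X_{uv}=2\chi(u-v)$, $b_u=-1/2$ incurs loss only on edges longer than $R-a$. Its loss is therefore $O(ma/R)$. The standard decay of the Fourier transform of a ball [22, Ch. VIII] gives
$$
|\hat\chi(\xi)|\lesssim R^k(1+R|\xi|)^{-(k+1)/2}(1+a|\xi|)^{-4}.
$$
The right side varies by a bounded factor on cubes of side $1/N$. By Eq. (7),
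$$
\frac{\|X\|_*}{n}\le\frac2{N^k}\sum_{\xi\in N^{-1}\mathbb Z^k}|\hat\chi(\xi)|
\lesssim\int_0^\infty\frac{t^{k-1}\,dt}{(1+t)^{(k+1)/2}(1+at/R)^4}\lesssim\kappa_k(a/R).
$$
Take $a=c_1\theta R$ with $c_1$ a small absolute constant. If $a\ge1$, the loss is at most $\theta m/2$, and Eq. (5) gives $\operatorname{err}(\theta)\gtrsim\theta/\kappa_k(\theta)$. If $a<1$, then $\theta\lesssim1/R$, and so $\theta/\kappa_k(\theta)\lesssim\theta^{(k+1)/2}\lesssim\sqrt{\theta/d}$. Together with Eq. (4), this proves the lower bound in both cases.

*Upper bound.* We claim that there is an absolute $a_0\ge1$ with the following property. For $a_0\le a\le R/8$, some translation-invariant fractional rewiring satisfies
$$
r\gtrsim da/R,\qquad \|F\|_2\lesssim r/\kappa_k(a/R). \tag{8}
$$
Given the claim, take $a=\max\{C_1\theta R,a_0\}$, with $C_1$ large enough that $r\ge\theta d$. This $a$ is at most $R/8$ when $\theta_0$ is small. If $a=C_1\theta R$, the first term of Eq. (6) is $O(\theta/\kappa_k(\theta))$. Otherwise $\theta\lesssim1/R$, and that term is $O(\theta R^{-(k-1)/2})=O(\sqrt{\theta/d})$. It remains to prove the claim.

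*The case $k=1$.* We use a truncated Hilbert kernel, the usual witness for the logarithmic norm of triangular truncation. Let $K=\lfloor R\rfloor$. For each $t\in\mathbb Z+\frac12$ with $a\le t<K$, give the value $a/t$ to all pairs at distance $K+\frac12-t$, which are edges, and to all pairs at distance $K+\frac12+t$, which are non-edges. This is a fractional rewiring with $r=2a\sum_t1/t\asymp a\log(R/a)$. The eigenvalues of $F$ are
$$
4a\sin\big((K+\tfrac12)\omega\big)\sum_t\frac{\sin t\omega}{t},\qquad\omega\in\tfrac{2\pi}N\mathbb Z .
$$
They are $O(a)$, because the partial sums of the Fourier series of a square wave are uniformly bounded. This proves Eq. (8).

*The cases $k=2,3$.* Fix a smooth odd function $\psi$ supported in $[-1,1]$, with $0\le\psi\le1$ on $[0,1]$ and $\psi=1$ on $[\frac14,\frac34]$. Put
$$
\phi(\zeta)=\frac14\Big(\frac R{|\zeta|}\Big)^{k-1}\psi\Big(\frac{R-|\zeta|}a\Big),\qquad\phi(0)=0 .
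$$
Then $|\phi|\le1$, with $\phi\ge0$ inside the ball of radius $R$ and $\phi\le0$ outside it. For $a\ge a_0$, the sums $r_+$ and $r_-$ of its positive and negative parts over $\mathbb Z^k$ are both $\asymp R^{k-1}a$.

In polar coordinates,
$$
\hat\phi(\xi)=\gamma_kR^{k-1}a\int_{-1}^1\psi(t)\,\mathcal J\big(2\pi(R-at)|\xi|\big)\,dt ,
$$
where $\gamma_k$ is a constant, $\mathcal J$ is the Bessel function $J_0$ for $k=2$, and $\mathcal J(t)=\sin t/t$ for $k=3$. In both cases $|\mathcal J(t)|+|\mathcal J'(t)|\lesssim t^{-(k-1)/2}$ for $t>0$. Since $\int\psi=0$, the mean value theorem gives
$$
|\hat\phi(\xi)|\lesssim R^{k-1}a\cdot a|\xi|\,(R|\xi|)^{-(k-1)/2}.
$$
The bi-Laplacian of $\phi$ is radial, supported in the same shell and of size $O(a^{-4})$. Taking its Fourier transform in polar coordinates gives
$$
|\hat\phi(\xi)|\lesssim R^{k-1}a\,(a|\xi|)^{-4}(R|\xi|)^{-(k-1)/2}.
$$
Use the first estimate for $|\xi|\le1/a$ and the second otherwise. As $k\le3$, we obtain
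$$
|\hat\phi(\xi)|\lesssim\frac{R^{k-1}a}{\kappa_k(a/R)}\,(1+a|\xi|)^{-4}.
$$
By Eq. (7), the matrix $F_0=(\phi(u-v))_{u,v}$ has norm $O(R^{k-1}a/\kappa_k(a/R))$.

The row sum $r_+-r_-$ is an eigenvalue of $F_0$. Scale down the larger of the positive and negative parts of $F_0$ until the row sums vanish. This changes the matrix by at most $|r_+-r_-|\le\|F_0\|_2$ in norm. The result is the matrix $F$ of a fractional rewiring with $r=\min\{r_+,r_-\}$, and it satisfies Eq. (8). ∎
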